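# Identifiability of Mixtures of Random Utility Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random utility model ranks $m$ alternatives by adding noise to a vector of mean utilities. We ask how many such models can be mixed before the distribution of the ranking ceases to determine generic parameters. If a component has $d$ parameters, its weight included, then counting allows at most $m!/d$ components. We prove generic identifiability up to $m!/d-2(d-1)$ components for every fixed noise law with a regular analytic density, with arbitrary dependence between alternatives. We prove the same bound for the multinomial probit model with unknown covariances. For regular i.i.d. noise, which includes the Thurstone model, we reach every number of components below $(m-1)!$. The proofs use limits of tangent spaces and a fractional packing of the symmetric group.

## 1. Introduction

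Random utility models are a standard tool for learning from preferences. Each of $m$ alternatives receives a utility
$$U_i=u_i+\varepsilon_i,\qquad i=1,\dots,m,$$
where $u$ is a parameter vector and $\varepsilon$ is a noise vector. Only the ranking of the alternatives by decreasing utility is observed. I.i.d. Gaussian noise gives the *Thurstone model*, and i.i.d. Gumbel noise gives the *Plackett–Luce model*. Gaussian noise with an unknown covariance matrix gives the *multinomial probit model*.

A population with $k$ types of agents is described by a mixture of $k$ such models. The mixture is *generically identifiable* if, for all parameters outside a set of measure zero, the distribution of the ranking determines the weights and the components up to order [2]. This property governs, for example, how long the ranking queries must be when a multimodal reward is learned from human feedback [12].

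**Question 1.1.** For which $k$ is a mixture of $k$ random utility models on $m$ alternatives generically identifiable?

Zhao, Villamil and Xia [15] studied this question for independent utilities and proved generic identifiability when $m\ge\max\{4k-2,6\}$. More is known for the Plackett–Luce model, whose probabilities are rational functions. There Zhao, Piech and Xia [14] reached $k\le\lfloor (m-2)/2\rfloor!$ for $m\ge6$, which is still the bound quoted in the survey [9]. Two-component mixtures of related rational models are treated in [13]. The word "generically" cannot be dropped, since exceptional parameters can occur once $m\le 2k-1$ [14, 15].

These bounds are far from the obstruction given by counting parameters. If a component has $d$ parameters, its weight included, then identifiability fails almost everywhere when $k>m!/d$. For a fixed noise law we have $d=m$, because $u$ matters only up to a common shift. We show that the count is essentially the answer.

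Call a probability density $f$ *regular* if it is positive and smooth and there is a constant $C$ with
$$\|\partial^\alpha f\|_{L^1}\le C^{|\alpha|}\,|\alpha|!\qquad\text{for all multi-indices }\alpha .$$
By Cauchy's estimates on a strip, the Gaussian, Gumbel, logistic, Cauchy and Student densities are regular. Regularity is preserved by taking independent products, invertible linear images and marginals. Any law becomes regular after adding an arbitrarily small independent nondegenerate Gaussian.

**Theorem 1.2.** *Let $m\ge3$ and let $\varepsilon$ have any fixed regular density on $\mathbb R^m$. Mixtures of $k$ components are generically identifiable for $k\le (m-1)!-2(m-1)$.*

In the probit model, a component is a nondegenerate Gaussian law for the utility differences, taken up to positive scaling. Each component of the mixture has its own unknown covariance.

**Theorem 1.3.** *Let $m\ge 3$ and $d=(m-1)(m+2)/2$. Mixtures of $k$ multinomial probit models are generically identifiable for $k\le m!/d-2(d-1)$.*

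**Theorem 1.4.** *Let $m\ge3$ and let $\varepsilon_1,\dots,\varepsilon_m$ be i.i.d. with a fixed regular density. The mixtures of $k$ components form a set of dimension $\min\{km,m!\}-1$, and they are generically identifiable for every $k<(m-1)!$.*

In all three settings, $(1+o(1))\log k/\log\log k$ alternatives are therefore necessary and sufficient. Table 1 compares the bounds.

| $m$ | [15] | [14], Plackett–Luce | Thm. 1.2 | Thm. 1.4 | count | Thm. 1.3 | probit count |
|---|---|---|---|---|---|---|---|
| 7 | 2 | 2 | 708 | 719 | 720 | 134 | 186 |
| 8 | 2 | 6 | 5026 | 5039 | 5040 | 1084 | 1152 |
| 10 | 3 | 24 | 362862 | 362879 | 362880 | 67094 | 67200 |

*Table 1. The largest $k$ covered by each result, and the upper bounds from counting parameters.*

Theorems 1.2 and 1.3 leave at most $2(d-1)$ values of $k$ undecided. Theorem 1.4 leaves only $k=(m-1)!$, where we obtain generic local identifiability but do not decide global uniqueness. Densities that are not regular, such as the Laplace density, are not covered.

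The paper is organized as follows. Section 2 gives a criterion for identifiability that applies to analytic models. We need it because our models are in general not algebraic. Section 3 reduces the problem to an inequality for a single tangent space and a curvature condition for a single component. We verify both for fixed noise in Section 4, and for the probit model in Section 5. Section 6 proves Theorem 1.4.

## 2. Tangent Spaces and a Criterion for Identifiability

Throughout, *generic* means outside a set of Lebesgue measure zero. We often use the fact that a matrix of analytic functions on a connected domain attains its maximal rank generically.

Let $\Theta\subset\mathbb R^{d-1}$ be open and connected, with $d\ge2$. A *model* is an injective analytic map $p$ from $\Theta$ to the probability simplex in $\mathbb R^N$ whose *tangent space*
$$T_\theta=\operatorname{span}\{p(\theta),\partial_1p(\theta),\dots,\partial_{d-1}p(\theta)\}$$
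has dimension $d$ for generic $\theta$. Its $k$-th mixture map is
$$\Phi:(\mathbb R_{>0}\times\Theta)^k\to\mathbb R^N,\qquad (\lambda,\theta)\mapsto\sum_{j=1}^k\lambda_jp(\theta_j).$$
The coordinates of $\Phi$ add up to $\sum\lambda_j$, so we need not normalize the weights. Mixtures with fewer components are included, since components may repeat. The image of the differential of $\Phi$ is
$$T=T_{\theta_1}+\dots+T_{\theta_k}.$$
If $kd>N$, the constant rank theorem shows that the fiber through a generic point has positive dimension. This is the counting obstruction.

We consider two conditions on $\theta_1,\dots,\theta_k$.

- $(A_k)$: The space $T$ has dimension $kd$.
- $(B_k)$: If $D^2p(\theta_1)(\xi,\zeta)\in T$ for all $\zeta$, then $\xi=0$.

Neither depends on the coordinates on $\Theta$. Let $J$ be the $N\times kd$ matrix whose columns are the spanning vectors of the $T_{\theta_j}$. The two conditions together say that the linear map
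$$(\xi,w_1,\dots,w_{d-1})\mapsto\bigl(D^2p(\theta_1)(\xi,e_a)-Jw_a\bigr)_{a=1}^{d-1}\tag{1}$$
is injective. Hence they hold generically as soon as they hold together at one tuple.

The next lemma is a real-analytic form of the contact locus criterion of Chiantini and Ottaviani [6].

**Lemma 2.1.** *If $(A_k)$ and $(B_k)$ hold generically, then mixtures of $k$ components are generically identifiable.*

*Proof.* Let $G$ be the open set of parameters at which both conditions hold for every ordering of the components. The map $\Phi$ is an immersion on $G$. The complement of $G$ is null, so its image has zero $kd$-dimensional Hausdorff measure. Hence the fiber of $\Phi$ through a generic point lies entirely in $G$.

Cover $G$ by countably many open sets on which $\Phi$ is an embedding, and let $M,M'$ be the images of two of them. Near a point of $M\cap M'$, the analytic equations of $M'$ either vanish identically on $M$ or cut out a null subset of $M$. The points of the second kind form a null subset of $M$. Thus a generic $x$ has the following property. Whenever $\Phi(x')=\Phi(x)$, there is an analytic diffeomorphism $(\lambda,\theta)\mapsto(\lambda',\theta')$ from a neighborhood of $x$ to a neighborhood of $x'$, sending $x$ to $x'$, such that
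$$\sum_i\lambda_ip(\theta_i)=\sum_j\lambda'_jp(\theta'_j).\tag{2}$$
Differentiating (2) gives $\sum_i T_{\theta_i}=\sum_j T_{\theta'_j}$.

Now vary $\lambda$ and keep $\theta$ fixed. The space $T=\sum_i T_{\theta_i}$ does not move, and it always contains $Dp(\theta'_j)\zeta$. It therefore contains $D^2p(\theta'_j)(\dot\theta'_j,\zeta)$ for all $\zeta$, and $(B_k)$ gives $\dot\theta'_j=0$. So $\theta'$ depends only on $\theta$, and $\theta\mapsto\theta'$ is a local diffeomorphism. Differentiating (2) with respect to $\lambda_i$ yields
$$p(\theta_i)=\sum_jc_{ij}\,p(\theta'_j),\qquad c_{ij}=\partial\lambda'_j/\partial\lambda_i .$$

Fix $\lambda$, regard this as an identity in $\theta'$, and differentiate with respect to $\theta'_j$. Modulo $S=\operatorname{span}\{p(\theta'_1),\dots,p(\theta'_k)\}$, the image of $c_{ij}Dp(\theta'_j)$ lies in the image of $Dp(\theta_i)$, which has dimension at most $d-1$. By $(A_k)$, the images of the maps $Dp(\theta'_j)$ are independent modulo $S$, and each has dimension $d-1$. So for each $i$ exactly one $c_{ij}$ is nonzero.

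Both $p(\theta_i)$ and $p(\theta'_j)$ are probability vectors, so they are equal, and $\theta_i=\theta'_j$. The vectors $p(\theta_i)$ are linearly independent. Hence $x'$ is a permutation of $x$. ∎

## 3. Balanced Models

For a subspace $L$ of linear functionals on $\mathbb R^N$, let $r(L)$ be the largest dimension of the restriction of $L$ to a tangent space $T_\theta$. We call the model *balanced* if
$$\frac{r(L)}{d}\ge\frac{\dim L}{N}\qquad\text{for every }L.\tag{3}$$
Passing to annihilators, this says that every subspace $W\subset\mathbb R^N$ satisfies
$$\frac{\dim(T_\theta\cap W)}{d}\le\frac{\dim W}{N}\qquad\text{for generic }\theta.\tag{4}$$

**Theorem 3.1.** *Suppose that a model is balanced and satisfies $(B_1)$ generically. Then mixtures of $k$ components are generically identifiable for $k\le N/d-2(d-1)$.*

The proof takes two lemmas. The first uses the stationarity argument of Ådlandsvik [1], in the form given by Blomenhofer and Casarotti [3]. They conclude from the irreducibility of a group representation. We have no such symmetry, and (4) takes its place.

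**Lemma 3.2.** *A balanced model satisfies $(A_\ell)$ generically for $\ell\le N/d-d+1$.*

*Proof.* Let $a_j$ be the generic dimension of $T_\theta\cap(T_{\theta_1}+\dots+T_{\theta_j})$. This sequence is nondecreasing and bounded by $d$. We claim that
$$a_j=a_{j+1}>0\quad\text{implies}\quad j\ge N/d.\tag{5}$$

Suppose that $a_j=a_{j+1}=a>0$. Given $j+1$ generic points, a generic $T_\theta$ has the same intersection with the sum of any $j$ of their tangent spaces as with the sum of all $j+1$. Exchanging points one at a time, we find that
$$E_\theta=T_\theta\cap(T_{\theta_1}+\dots+T_{\theta_j})$$
is an $a$-dimensional space that does not depend on the generic points $\theta_1,\dots,\theta_j$. Let $W$ be the smallest subspace that contains $E_\theta$ for almost every $\theta$. By Fubini's theorem, $W$ lies in the sum of any $j$ generic tangent spaces.

Choose generic $\theta_0,\dots,\theta_j$, and write $w\in W$ as $t_1+\dots+t_j$ with $t_i\in T_{\theta_i}$. For each $i\ge 1$, the vector $w$ also lies in the sum of the $j$ spaces $T_{\theta_l}$ with $0\le l\le j$ and $l\ne i$. Hence $t_i$ lies in that sum too, so $t_i\in E_{\theta_i}$. This shows that $\dim W\le ja$. Since $E_\theta\subset T_\theta\cap W$ generically, (4) gives $a/d\le ja/N$. This proves (5).

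If $(A_\ell)$ fails generically, then $a_{\ell-1}\ge1$. The indices $j=\ell-1,\dots,\ell+d-2$ are all smaller than $N/d$, so (5) gives $a_{j+1}>a_j$ for each of them. Then $a_{\ell+d-1}\ge d+1$, which is impossible. ∎

For algebraic varieties, identifiability is deduced from the independence of additional tangent spaces in [4, 11]. The following local argument is in the spirit of [4].

**Lemma 3.3.** *If $(A_{k+d-1})$ and $(B_1)$ hold generically, then so does $(B_k)$.*

*Proof.* Put $\ell=k+d-1$ and take generic $\theta_1,\dots,\theta_\ell$. For $S\subset\{2,\dots,\ell\}$ set
$$\Xi(S)=\Bigl\{\xi:\ D^2p(\theta_1)(\xi,\zeta)\in T_{\theta_1}+\sum_{i\in S}T_{\theta_i}\ \text{ for all }\zeta\Bigr\}.$$
Its dimension $b_j$ depends only on $j=|S|$, and $b_0=0$. We have $\Xi(S)+\Xi(S')\subset\Xi(S\cup S')$. Since the $\ell$ tangent spaces are independent, we also have $\Xi(S)\cap\Xi(S')=\Xi(S\cap S')$. Hence $2b_j\le b_{j-1}+b_{j+1}$ for $1\le j\le\ell-2$.

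If $b_{k-1}>0$, then by convexity all later increments are at least one. Thus $b_{\ell-1}\ge d$, which is impossible for a subspace of $\mathbb R^{d-1}$. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.2 with $\ell=k+d-1$, then Lemma 3.3, and then Lemma 2.1. ∎

## 4. Fixed Noise and the Boundary of the Model

From now on $N=m!$, and $\mathbb R^N$ has a basis $e_\sigma$ indexed by rankings. In this section the noise has a fixed regular density $f$. The parameter space is $\mathbb R^m/\mathbb R(1,\dots,1)$, on which we obtain coordinates by fixing any one of the $u_j$. We have
$$p_\sigma(u)=\int_{C_\sigma}f(x-u)\,dx,$$
where $C_\sigma$ is the open cone of vectors with ranking $\sigma$. Derivatives of $p$ are integrals of derivatives of $f$, so regularity makes $p$ analytic. The probability of $U_i>U_m$ is a function of $u_i-u_m$ with positive derivative. Hence $p$ is an injective immersion, and it is a model with $d=m$.

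We need two facts about limits. First, spreading the means apart shows that every $e_\sigma$ is a limit of points $p(u)$. By analyticity:

**(S)** No nonzero linear functional vanishes at $p(u)$ for all $u$ in a nonempty open set.

Second, write $\mathbb R^N=V_1\oplus\dots\oplus V_m$, where $V_i$ is spanned by the rankings that place $i$ first. We identify $V_i$ with the space spanned by the rankings of the other $m-1$ alternatives. Dominated convergence, applied to the integrable functions $\partial^\alpha f$, gives:

**(L)** As $u_i\to+\infty$, the map $p$ converges to the model $p^{(i)}$ of the other $m-1$ alternatives, with values in $V_i$. The convergence is locally uniform in the other means, and so is that of all derivatives with respect to them.

The same holds for $u_i\to-\infty$, with $i$ placed last.

For a space $L$ of functionals, let $L_i$ be its restriction to $V_i$. We compute $r(L_i)$ in the model $p^{(i)}$.

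**Lemma 4.1.** *Let $m\ge3$. Then $r(L_i)\le r(L)$. The inequality is strict if some nonzero $g\in L$ vanishes on $V_i$.*

*Proof.* Put $t=u_i$. Let $y\in\mathbb R^{m-1}$ consist of a weight $\lambda$ and the $m-2$ other free means. For $g\in L$ set $\hat g(y,t)=\lambda\,g(p(u))$. Then $r(L)$ is the maximal rank of the Jacobian of the functions $\hat g$, and $s=r(L_i)$ is the maximal rank of the Jacobian of their limits $\hat g(y,\infty)$.

Choose $g_1,\dots,g_s\in L$ whose limits have independent differentials at a point $y_0$. Let $\Psi_t(y)$ consist of $\hat g_1(y,t),\dots,\hat g_s(y,t)$ and $m-1-s$ of the coordinates of $y$, chosen so that $\Psi_\infty$ is a local diffeomorphism at $y_0$. By (L), we have $\Psi_t\to\Psi_\infty$ in $C^1$ near $y_0$.

The inverse function theorem now provides a ball $B$, a number $t_0$ and a compact neighborhood of $y_0$ in which $\Psi_t(y)=z$ has a unique solution $y(z,t)$ for all $z\in B$ and $t>t_0$. The pair $(z,t)$ is a system of coordinates on an open set, and $z_a=\hat g_a$ for $a\le s$. In particular $r(L)\ge s$.

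Suppose that $r(L)=s$ and that $g\in L$ vanishes on $V_i$. At each point, $d\hat g$ is a combination of $dz_1,\dots,dz_s$. So $\hat g(y(z,t),t)$ does not depend on $t$. By (L) it tends to zero as $t\to\infty$. Thus $\hat g$ vanishes on an open set, and (S) gives $g=0$. ∎

**Proposition 4.2.** *Every random utility model with fixed regular noise is balanced.*

*Proof.* We must show that $\dim L\le(m-1)!\,r(L)$. For $m=2$ the tangent space is all of $\mathbb R^2$, so this is clear. Let $m\ge3$, put $r=r(L)$, and use induction on $m$.

If the restriction $L\to L_i$ is injective for some $i$, then $\dim L=\dim L_i\le(m-2)!\,r$. Otherwise Lemma 4.1 gives $r(L_i)\le r-1$ for every $i$, and
$$\dim L\le\sum_{i=1}^m\dim L_i\le m\,(m-2)!\,(r-1)\le(m-1)!\,r .$$
The last inequality holds because $r\le m$. ∎

**Proposition 4.3.** *For $m\ge3$, every random utility model with fixed regular noise satisfies $(B_1)$ generically.*

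*Proof.* Restricting a ranking to three alternatives is a linear map, and it sends $T_u$ onto the tangent space of the model for those three. If $(B_1)$ holds for every triple, then any $\xi$ as in $(B_1)$ is constant on every triple, so it is zero modulo $(1,\dots,1)$. It therefore suffices to treat $m=3$.

Fix $u_3=0$, and put $X=\varepsilon_3-\varepsilon_1$ and $Y=\varepsilon_3-\varepsilon_2$. The probabilities $a=\Pr(X<u_1)$ and $b=\Pr(Y<u_2)$ are analytic coordinates that identify the parameter space with the open unit square. Let
$$H(a,b)=\Pr(X<u_1,\ Y<u_2).$$
The functions $1,a,b,H$ are linear in $p$. So $H$ minus its affine approximation at a point is a functional that vanishes on the tangent space there. Hence $(B_1)$ holds wherever the Hessian of $H$ is nonsingular.

Suppose that the Hessian is singular everywhere. Its rank is then one, since $H_{ab}>0$. Locally we may write $\nabla H=\gamma\circ s$, with $s$ a real-valued submersion and $\gamma$ an immersed curve. Symmetry of the Hessian makes $\nabla s$ parallel to $\gamma'(s)$, so the level curves of $s$ are straight. By analyticity, every point of the square lies on a full chord along which $\nabla H$ is constant. For a point off the two diagonals, this chord has an endpoint that is not a corner.

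Now $H_a=\Pr(Y<u_2\mid X=u_1)$ lies strictly between $0$ and $1$. By (L), it tends to $0$ or $1$ at every non-corner point of the sides $b=0$ and $b=1$. The same is true of $H_b$ on the other two sides. So $\nabla H$ is not constant along the chord, a contradiction. ∎

*Proof of Theorem 1.2.* Combine Propositions 4.2 and 4.3 with Theorem 3.1. ∎

## 5. The Probit Model and its Tropical Limit

Put $n=m-1$. A probit component is a nondegenerate Gaussian law on the $n$-dimensional space of utility differences, normalized by $\operatorname{Var}(U_1-U_2)=1$. The parameter space is convex of dimension $d-1$, where $d=n(n+3)/2$, and the map $p$ is analytic. Theorem 1.3 is vacuous for $m\le6$, so we assume $n\ge6$.

It is known that $p$ is injective; see [5] for a stronger statement. We recall the reason. The probability of $U_i>U_j$ determines the standardized mean of $U_i-U_j$. Given these means, the probability that $U_i$ exceeds both $U_j$ and $U_l$ is strictly increasing in the correlation of $U_i-U_j$ and $U_i-U_l$. So we know all angles of the simplex formed by the centered utilities in $L^2$. The normalization then fixes its edge lengths, and these fix the means.

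Let $Q$ be the space of polynomials of degree at most two on $\mathbb R^n$. It has dimension $d+1$. Multiplying a Gaussian density by $e^q$, for small $q\in Q$, produces all nearby multiples of Gaussian densities. So if $X$ is the vector of utility differences in any linear coordinates, and $C_\sigma$ is the cone of the ranking $\sigma$ in these coordinates, then
$$T_\theta=\bigl\{\bigl(p_\sigma\cdot\mathbb E[q(X)\mid X\in C_\sigma]\bigr)_\sigma:\ q\in Q\bigr\}.\tag{6}$$

We study (6) as the covariance tends to zero. Dimension bounds from a tropical limit and a packing by codes appear in the work of Draisma [8] on secant varieties and of Cueto, Morton and Sturmfels [7] on Boltzmann machines. Because of Theorem 3.1, we need only a fractional packing.

Fix a small $\eta>0$ and put $\kappa=1+\eta$. Let
$$U_a-U_{a+1}=\kappa^{-a}X_a\quad(a=1,\dots,n),\qquad X\sim\mathcal N(\mathbf 1,\nu I_n).$$
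Let $x_\sigma$ be the point of $\overline{C_\sigma}$ nearest to $\mathbf 1$, and call $c_\sigma=|x_\sigma-\mathbf 1|^2$ the *cost* of $\sigma$. As $\nu\to0$, Laplace's method gives
$$-2\nu\log p_\sigma\to c_\sigma,\qquad M_\nu(h)_\sigma:=\mathbb E[h(X)\mid X\in C_\sigma]\to h(x_\sigma)\tag{7}$$
for every polynomial $h$. Since $C_\sigma$ is a cone, $x_\sigma$ is orthogonal to $x_\sigma-\mathbf 1$. So all the points $x_\sigma$ are zeros of $q_0=\sum_ax_a(x_a-1)$.

We now name some rankings near the identity $(1,2,\dots,m)$. The ranking $\tau_a$ swaps $a$ and $a+1$. The rankings $\alpha_a$, $\beta_a$ and $\omega_a$ replace the run $(a,a+1,a+2)$ by
$$(a+1,a+2,a),\qquad(a+2,a,a+1),\qquad(a+2,a+1,a),$$
respectively. Let $\mathcal B$ consist of the identity, all $\tau_a$, all $\tau_a\tau_b$ with $b\ge a+2$, all $\beta_a$ and all $\alpha_a$. Then
$$|\mathcal B|=1+n+\binom n2+(n-1)=d.$$

**Lemma 5.1.** *The following hold for small $\eta>0$.*

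1. *Every vertex of the cube $\{0,1\}^n$ is one of the points $x_\sigma$, and $x_{\beta_a}=x_{\omega_a}$.*
2. *A polynomial in $Q$ that vanishes at $x_\sigma$ for all $\sigma\in\mathcal B$ is a multiple of $q_0$.*
3. *Let $\rho\in\mathcal B$ and $\sigma\notin\mathcal B$. As $\nu\to0$, the ratio $p_\sigma/p_\rho$ stays bounded, and it tends to zero unless $\sigma$ is one of the $\omega_a$. Moreover $p_{\omega_a}/p_{\beta_a}\to\eta$.*

*Proof.* (1) Given $I\subset\{1,\dots,n\}$, join $a$ to $a+1$ for each $a\in I$ and reverse each of the resulting runs. The cone of this ranking lies in $\{x_a\le0\text{ for }a\in I\}$, and its closure contains $\mathbf 1-\sum_{a\in I}e_a$. That vertex is therefore its nearest point. This covers the identity and the rankings $\tau_a$, $\tau_a\tau_b$ and $\omega_a$.

In the plane of $(x_a,x_{a+1})$, the cone of $\beta_a$ lies over the wedge generated by $(0,-1)$ and $(1,-\kappa)$. Both generators have negative inner product with $(1,1)$. Hence $x_{\beta_a}=\mathbf 1-e_a-e_{a+1}=x_{\omega_a}$.

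(2) The cone of $\alpha_a$ lies in the half-space $\kappa x_a+x_{a+1}\le0$. The point of this half-space nearest to $\mathbf 1$ has
$$(x_a,x_{a+1})=\frac{\eta}{1+\kappa^2}(-1,\kappa),\tag{8}$$
and its other coordinates equal $1$. For small $\eta$ it lies in $\overline{C_{\alpha_a}}$, so it is $x_{\alpha_a}$. The other points $x_\sigma$ with $\sigma\in\mathcal B$ are the vertices of the cube with at most two zeros.

A polynomial in $Q$ that vanishes at those vertices has the form $\sum_a\gamma_ax_a(x_a-1)$. At the point (8), the terms $x_a(x_a-1)$ and $x_{a+1}(x_{a+1}-1)$ are nonzero and add up to zero. So vanishing there forces $\gamma_a=\gamma_{a+1}$.

(3) We first list the rankings of cost at most $2$ when $\eta=0$. Put $w=\mathbf 1-x_\sigma$. If $\sigma$ inverts a pair $i<j$, then the interval $I=\{i,\dots,j-1\}$ satisfies $\sum_{a\in I}w_a\ge|I|$, and hence $\sum_{a\in I}w_a^2\ge|I|$. So if $|w|^2\le2$, every such interval has $|I|\le2$.

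If one of these intervals is $\{a,a+1\}$, then $w=e_a+e_{a+1}$, and all inversions lie within $\{a,a+1,a+2\}$. Otherwise $\sigma$ has at most two inversions, on disjoint adjacent pairs. Thus every ranking outside $\mathcal B\cup\{\omega_1,\dots,\omega_{n-1}\}$ has cost greater than $2$. By continuity this remains true for small $\eta>0$.

The rankings in $\mathcal B$ have cost at most $2$. By (7), it remains to compare the rankings of cost exactly $2$, namely $\tau_a\tau_b$, $\beta_a$ and $\omega_a$. Near its nearest point, each of their cones is the product of a plane wedge $\Lambda$ with $\mathbb R^{n-2}$, and the region away from that point contributes exponentially less. Rescaling the plane by $\nu$ gives
$$p_\sigma\sim\frac{\nu}{2\pi}\,e^{-1/\nu}\int_\Lambda e^{x+y}\,dx\,dy .$$
For $\tau_a\tau_b$ and $\omega_a$ the wedge is the negative quadrant, and the integral is $1$. For $\beta_a$ the integral is $1/\eta$. ∎

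Fix a complement $Q'$ of $\mathbb Rq_0$ in $Q$ that contains the constants. By (7) and Lemma 5.1(2), the map $q\mapsto M_\nu(q)|_{\mathcal B}$ is an isomorphism from $Q'$ to $\mathbb R^{\mathcal B}$ for small $\nu$, and it converges to an isomorphism. In particular the space (6) has dimension $d$ for small $\nu$, so $p$ is a model in the sense of Section 2.

**Proposition 5.2.** *The multinomial probit model is balanced.*

*Proof.* For $\rho\in\mathcal B$, choose $q_\rho\in Q'$ with $M_\nu(q_\rho)|_{\mathcal B}=e_\rho$. These polynomials converge as $\nu\to0$. By (6), the vectors
$$v_\rho=\Bigl(\frac{p_\sigma}{p_\rho}\,M_\nu(q_\rho)_\sigma\Bigr)_\sigma,\qquad\rho\in\mathcal B,$$
form a basis of the tangent space. Since $x_{\omega_a}=x_{\beta_a}$, the number $M_\nu(q_\rho)_{\omega_a}$ tends to $1$ if $\rho=\beta_a$ and to $0$ otherwise. Lemma 5.1(3) now shows that $v_{\beta_a}\to e_{\beta_a}+\eta\,e_{\omega_a}$, and that $v_\rho\to e_\rho$ for all other $\rho$.

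Letting $\eta\to0$, we see that the coordinate subspace $\mathbb R^{\mathcal B}$ is a limit of tangent spaces. The model is invariant under relabeling the alternatives. So $\mathbb R^{g\mathcal B}$ is a limit of tangent spaces for every $g\in S_m$.

The $m!$ translates $g\mathcal B$ cover each ranking exactly $d$ times. Given $L$, choose a set $I$ of $\dim L$ rankings such that $L$ restricts isomorphically onto the dual of $\mathbb R^I$. By averaging, some $g$ satisfies $|g\mathcal B\cap I|\ge d\dim L/m!$. The restriction of $L$ to $\mathbb R^{g\mathcal B}$ has at least this dimension, and so does its restriction to any nearby tangent space. This is (3). ∎

**Proposition 5.3.** *The multinomial probit model satisfies $(B_1)$ generically.*

*Proof.* For small $\nu$, multiplying the density by $e^q$ with $q\in Q'$ gives local coordinates on the cone over the model. The constants give the radial direction, and the second derivative is $(q,q')\mapsto(p_\sigma M_\nu(qq')_\sigma)_\sigma$. So $(B_1)$ says that only constants $q\in Q'$ satisfy $M_\nu(qQ')\subset M_\nu(Q')$.

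As in (1), this is the injectivity of a linear map, so it suffices to check it in the limit $\nu=0$. Suppose then that for every $q'\in Q$ the product $qq'$ agrees with an element of $Q$ at all the points $x_\sigma$. We must show that $q\in\mathbb R+\mathbb Rq_0$.

Restrict $q$ to the cube and write it as a multilinear polynomial. If it is not constant, choose a monomial of top degree and two variables $x_b,x_c$ that do not occur in it. Then $qx_bx_c$ has degree at least three on the cube, contrary to the hypothesis and Lemma 5.1(1). After subtracting a constant, we may thus assume that $q$ vanishes on the cube.

Fix $a$ and choose $b\notin\{a-1,a,a+1,a+2\}$. Put $y=x_{\alpha_a}$ and $y'=y-e_b$. The argument for (8) shows that $y'$ is the nearest point of the ranking $\alpha_a\tau_b$. Let $q''\in Q$ agree with $qx_b$ at all the points $x_\sigma$. It vanishes on the cube, so it is a combination of the polynomials $x_c(x_c-1)$, and hence $q''(y)=q''(y')$. Since $y_b=1$ and $y'_b=0$, this reads $q(y)=0$. Lemma 5.1(2) completes the proof. ∎

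*Proof of Theorem 1.3.* Combine Propositions 5.2 and 5.3 with Theorem 3.1. ∎

## 6. The Exact Threshold for I.I.D. Noise

We return to the setting of Section 4 and assume that the $\varepsilon_i$ are i.i.d. with distribution function $F$. Put $K=(m-1)!$. We shall send $(m-2)!$ components to each of the boundaries $u_i=+\infty$ with $i<m$. Their tangent directions along the boundary fill $V_1,\dots,V_{m-1}$. Each component has one more direction, and these $K$ directions fill $V_m$. Specializing points to a divisor in this way is the principle of the Horace method [10].

Fix $i<m$, fix the value of $u_m$, and put $t=u_i$. We call the $m-2$ alternatives other than $i$ and $m$ *the rest*, and we write $y$ for their means. Define
$$Z(t)=\sum_{j\ne i}\Pr(U_j>U_i).$$
Then $Z'<0$ and $Z(\infty)=0$. As $t$ grows, the ranking changes only when $i$ overtakes another alternative. Hence $\|\partial_tp\|_1\le-2Z'$.

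Let $\mathcal E(i,y)$ be the compact set of limit points of $\partial_tp/Z'$ as $t\to\infty$. For each $v\in\mathcal E(i,y)$ there is a sequence $t\to\infty$ along which the spanning vectors $p,\ \partial_yp,\ \partial_tp/Z'$ of $T_u$ converge. Their limits are $v$ and a basis of the tangent space $T^{(i)}_y\subset V_i$ of the model $p^{(i)}$.

Let $\pi$ be the projection onto $V_m$. Since $\pi p(y,\infty)=0$, we have
$$\frac{\pi p(y,t)}{Z(t)}=\int_t^\infty\frac{\pi\,\partial_sp(y,s)}{Z'(s)}\cdot\frac{-Z'(s)}{Z(t)}\,ds .\tag{9}$$
The right side is an average. So every limit point of the left side lies in the convex hull of $\pi\mathcal E(i,y)$.

**Lemma 6.1.** *For $i<m$ and an ordering $\tau$ of the rest, consider the two rules $\sigma(i,\tau)=(m,i,\tau)$ and $\sigma(i,\tau)=(m,\tau,i)$. One of them, depending only on $F$, has the following property. For all $i$, $\tau$ and $\delta>0$, there are a value of $u_m$ and a nonempty open set of $y$ for which some limit point of (9) is a positive multiple of a vector within $\delta$ of $e_{\sigma(i,\tau)}$.*

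*Proof.* Let $\delta'>0$ be small. We always spread the means of the rest so that they appear in the order $\tau$ with probability greater than $1-\delta'$. We remain free to shift them all up or down.

*Case 1: $\limsup_{x\to-\infty}F(x-h)/F(x)<1$ for some $h>0$.* Replacing $h$ by a multiple, we have $F(-h-t)\le\delta'F(-t)$ for large $t$. Take $u_m=0$. Give the rest negative means, so low that their utilities all lie below $-h$ with probability greater than $1-\delta'$.

The event $E=\{U_m>U_i\}$ is independent of the rest, and
$$\Pr(U_i\le-h)\le\delta'F(-t)\le\frac{\delta'\Pr(E)}{1-F(0)} .$$
So the ranking $(m,i,\tau)$ has probability at least $(1-O(\delta'))\Pr(E)$. We also have $\|\pi p\|_1\le\Pr(E)$ and $Z(t)\le(m-1)\Pr(E)$. Thus the first rule works.

*Case 2: the upper limit equals $1$ for every $h$.* Then there are $t_n\to\infty$ with $F(-n-t_n)/F(n-t_n)\to1$. At $t=t_n$, put
$$b_n=\Pr(U_i<-n),\qquad a_n(s)=\Pr(s+\varepsilon_m>U_i>n).$$
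The event $|U_i|\le n$ has probability $o(b_n)$. For fixed $u_m$ and $y$, independence therefore gives
$$\pi p(y,t_n)=a_n(u_m)\sum_{\tau'}P_{\tau'}\,e_{(m,i,\tau')}+b_n\sum_{\tau'}P^*_{\tau'}\,e_{(m,\tau',i)}+o\bigl(a_n(u_m)+b_n\bigr).$$
Here $P_{\tau'}$ is the probability that the rest appear in the order $\tau'$, and $P^*_{\tau'}$ is the probability that they do so and all lie below $U_m$. Moreover
$$Z(t_n)\le\sum_{j\ne i}a_n(u_j)+O(b_n).$$

The functions $a_n$ are nondecreasing. Pass to a subsequence along which $a_n(s)/b_n$ has a limit $\gamma(s)\in[0,\infty]$ for every integer $s$. There are three possibilities.

- If $\gamma(s)=\infty$ for some $s$, take $u_m=s$ and give the rest means below $s$. The first sum dominates and $Z(t_n)=O(a_n(s))$. The first rule works.
- If $\gamma$ is finite everywhere and $\gamma(s)>0$ for some $s$, take $u_m=s$. Place the rest so high that $\sum_{\tau'}P^*_{\tau'}<\delta'\gamma(s)$. Then $Z(t_n)=O(b_n)$, and the first rule works.
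- If $\gamma$ is identically zero, take $u_m=0$. Place the rest so low that $P^*_\tau>1-2\delta'$. Then $Z(t_n)=O(b_n)$, and the second rule works. ∎

**Proposition 6.2.** *For $m\ge2$, condition $(A_K)$ holds generically.*

*Proof.* This is clear for $m=2$, so let $m\ge3$. Under either rule of Lemma 6.1, the $K$ rankings $\sigma(i,\tau)$ are exactly those that place $m$ first. Choose a generic point $y_{i,\tau}$ in each of the open sets given by the lemma. By induction, for each $i<m$ the $(m-2)!$ spaces $T^{(i)}_{y_{i,\tau}}$ have direct sum $V_i$.

For small $\delta$, the $K$ limit points in the lemma form a basis of $V_m$. By (9) and the multilinearity of the determinant, we can choose $v_{i,\tau}\in\mathcal E(i,y_{i,\tau})$ whose projections $\pi v_{i,\tau}$ also form a basis of $V_m$. Therefore
$$\mathbb R^N=\bigoplus_{i,\tau}\bigl(T^{(i)}_{y_{i,\tau}}\oplus\mathbb Rv_{i,\tau}\bigr).\tag{10}$$
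Each of the $K$ summands is a limit of tangent spaces. Nearby tangent spaces are then independent as well. ∎

**Proposition 6.3.** *For $m\ge3$, condition $(B_{K-1})$ holds generically.*

*Proof.* For $m=3$ this is Proposition 4.3. Let $m\ge4$ and use induction.

Remove from (10) two summands with $i=1$. Call their data $(y_1,v_1)$ and $(y_2,v_2)$, and let $W$ be the sum of the other $K-2$ summands. A bar denotes the image in $\mathbb R^N/W$. This quotient has dimension $2m$, and $\overline{V}_1$ has codimension two in it. We use the coordinates $u=(y,t)$ that belong to $y_1$, so $t=u_1$.

It suffices to find $u$ such that $\overline T_u$ has dimension $m$ and the map $u\mapsto\overline T_u$ into the Grassmannian is an immersion at $u$. Indeed, this says that the map (1) is injective when $J$ is built from $T_u$ and $W$. Injectivity persists when we replace the summands of $W$ by nearby tangent spaces. We assume that no such $u$ exists, and derive a contradiction.

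Put $T_*=\overline T^{(1)}_{y_1}\oplus\mathbb R\overline v_1$. For an $m$-dimensional subspace $T$ near $T_*$, and for $t\le\infty$, let $G_{T,t}(y)$ be the tuple of orthogonal projections onto $T^\perp$ of the $m-2$ vectors $\partial_{y_a}\overline p(y,t)$. The map $G_{T_*,\infty}$ vanishes at $y_1$.

Its differential at $y_1$ is injective. To see this, note that $T_*\cap\overline V_1=\overline T^{(1)}_{y_1}$. So injectivity is condition $(B_{(m-2)!-1})$ for the model $p^{(1)}$, at $y_1$ and the $(m-2)!-2$ retained points with $i=1$. These points are generic, so the induction hypothesis applies.

Select $m-2$ scalar components of $G$ whose differentials are independent there. By (L) and the implicit function theorem, there are a ball $Y$ around $y_1$, an open neighborhood $\mathcal U$ of $T_*$ and a number $t_0$ with the following property. For $T\in\mathcal U$ and $t_0<t\le\infty$, the selected components have exactly one common zero $y_T(t)$ in $Y$. This zero is analytic in finite $t$ and continuous at $t=\infty$. We may also assume that $\overline T^{(1)}_y$ has dimension $m-1$ for all $y\in Y$.

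Let $O$ be the set of $u\in Y\times(t_0,\infty)$ for which $\overline T_u$ has dimension $m$ and lies in $\mathcal U$. It is open, and it is nonempty because $T_*$ is a limit of such spaces. Shrink $O$ so that $u\mapsto\overline T_u$ has constant rank on it. By our assumption, the fibers of this map have positive dimension.

Fix $u\in O$ and put $T=\overline T_u$. The fiber through $u$ lies on the curve $t\mapsto(y_T(t),t)$, so it contains an arc of that curve. Along the arc, $\overline p$ and its $y$-derivatives lie in $T$. By analyticity they do so for all $t>t_0$. Letting $t\to\infty$ gives
$$T\supset\overline T^{(1)}_{y_T(\infty)} .$$
Hence $\overline T_u\cap\overline V_1$ has dimension at least $m-1$ for every $u\in O$.

Let $b(u)$ be the image of $p(u)$ in the plane $\mathbb R^N/(W+V_1)$. We have shown that $b(u)$ and its first derivatives span at most a line, for every $u\in O$. So on some nonempty open set, $b$ takes its values in a fixed line. This contradicts (S). ∎

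*Proof of Theorem 1.4.* By Proposition 6.2, the differential of the mixture map has generic rank $\min\{km,m!\}$. Normalizing the weights lowers this by one, which gives the dimension formula. Conditions $(A_{K-1})$ and $(B_{K-1})$ imply $(A_k)$ and $(B_k)$ for all $k\le K-1$. So identifiability follows from Propositions 6.2 and 6.3 and Lemma 2.1. ∎
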